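# Any-Space Scheduling of Arbitrary Circuits

Claude

*Autonomous unpublished manuscript*

*Approximating the time–space tradeoff and the pebbling number*

## Abstract

We give deterministic algorithms that decide which values of a circuit to remember and which to recompute, with guarantees relative to the best schedule for that circuit. The setting is the black pebble game. The circuit is given explicitly, with $n$ nodes of fan-in at most two and one output. Each operation takes one step, and space is the number of values held.

Suppose that some schedule takes time $T$ and space $S$. For every fixed $0<\epsilon\le1$, we find in time polynomial in $T$ a schedule with space $O(S^{1+\epsilon}\log^3T)$ and time $T^{O(1/\epsilon^2)}$, and another with time $T^{1+\epsilon}$ and space $(S\log 2T)^{O(1/\epsilon)}$. If both the planner and the schedule may take quasi-polynomial time, space $O(S\log^4T)$ suffices. When the length of the schedule is unrestricted, we approximate the minimum space, or pebbling number, within a factor $O(\sqrt n\log^3n)$ in time polynomial in $n$. The best previous factor known to us is $O(n/\log n)$. No assumption is made on the depth or treewidth of the circuit, or on the order and amount of recomputation in the competing schedule.

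## 1 Introduction

Exact inference in Bayesian networks often runs out of memory before it runs out of time. Darwiche's *recursive conditioning* [9] responds by caching as many intermediate results as memory allows and recomputing the others. That paper leaves open which results should be cached. Later work searches for the best allocation of memory to caches [1], and develops richer families of evaluation plans [11].

The question is not confined to caches. Recursive conditioning evaluates an arithmetic circuit, and a caching policy is one way to schedule this evaluation. Other schedules may reorder the operations, or keep a value for only part of the run. Circuits also arise from exploiting local structure in a network, and from differentiating its polynomial to obtain marginals [10]. We therefore ask the general question: *given any circuit, can we efficiently find a schedule whose time and space are comparable to the best possible?*

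This is a question about the pebble game [21, 23]. Computing the minimum space exactly is PSPACE-complete [15]. Good approximations exist when recomputation is forbidden [22]. When it is allowed, the best approximation factor recorded in the literature is $O(n/\log n)$ [12]. This factor comes from the 1977 theorem that every circuit can be evaluated in that much space [17].

We prove the following for circuits with $n$ nodes, fan-in at most two and one output. In the first two items, the circuit is assumed to have a schedule with time $T$ and space $S$, and the planner runs in time polynomial in $T$ for fixed $\epsilon$.

- If space matters most, we find a schedule with space $O(S^{1+\epsilon}\log^3T)$ and time $T^{O(1/\epsilon^2)}$.
- If time matters most, we find a schedule with time $T^{1+\epsilon}$ and space $(S\log 2T)^{O(1/\epsilon)}$.
- If only space matters, we find in time polynomial in $n$ a description of a schedule whose space is within $O(\sqrt n\log^3n)$ of the minimum. This schedule may be exponentially long.

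To our knowledge, the first two items are the first efficient algorithms that come within a polynomial of every time–space tradeoff, up to logarithmic factors, on circuits of arbitrary depth.

The key idea is to make failure informative. When the planner cannot schedule part of the circuit, it returns a distribution over nodes such that no short computation in space $S$ produces more than half of it. The planner raises the weights of paths leading to these nodes, and uses the weights to divide the circuit differently. Either some division succeeds, or the failures combine into a distribution that defeats still longer computations.

These algorithms are compilers. They read the whole circuit, and their own memory is not charged to the schedule, nor is the text of the schedule. This suits a circuit that is compiled once and then evaluated many times with limited working memory. We schedule the given circuit and do not rewrite it algebraically.

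Section 2 defines schedules. Section 3 introduces the weights, and Section 4 uses them to choose the values to store. Section 5 treats the time–space tradeoff and Section 6 the pebbling number. Section 7 discusses earlier work and Section 8 concludes. All proofs appear in Appendix A.

## 2 The Freedom to Recompute

A *circuit* is a directed acyclic graph in which every node has at most two children and is reachable from one node, the *root*. Edges lead from an operation to its operands, and leaves are inputs. We fix a circuit $G$ with $n\ge2$ nodes. Logarithms are binary.

**Definition 1** A *schedule* is a sequence of nodes $x_1,\dots,x_t$, ending with the root, together with sets $M_0=\emptyset,M_1,\dots,M_t$ such that
$$\mathsf{children}(x_i)\subseteq M_{i-1},\qquad x_i\in M_i\subseteq M_{i-1}\cup\{x_i\}.$$
Its *time* is $t$ and its *space* is $\max_i|M_i|$. A $(T,S)$-*schedule* has time at most $T$ and space at most $S$. The *pebbling number* is the least space of any schedule.

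Step $i$ computes $x_i$, and $M_i$ is the set of values held afterwards. A result may overwrite an operand. Forbidding this increases space by at most one. Every schedule computes every node, so its time is at least $n$. The *trivial schedule* computes each node once, children first, and has space at most $n$.

Recursive conditioning fits this definition. Fix a dtree and the evidence. Create a circuit node for each dtree node and each instantiation of its context that can occur. Expand the loop over cutset instantiations into products and a chain of additions. A run with $q$ recursive calls and $e$ cache entries, on a dtree of height $d$, is then a schedule with time $O(q)$ and space $e+O(d)$. Indeed, each active call holds only a running sum and at most two returned values. Hence the schedules we compete against include those produced by all caching policies.

We shall build schedules from schedules for parts of the circuit.

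**Definition 2** A *region* is a set $U$ of nodes whose induced subgraph $G[U]$ is a circuit. A *schedule for* $U$ is a schedule for $G[U]$. For any sets $B\subseteq U$, the *boundary* $\partial_UB$ consists of the nodes in $U\setminus B$ that are children of nodes in $B$.

A schedule for a region $B$ ignores operands outside $B$. It can be run within a schedule for $U$ provided that the values of $\partial_UB$ are supplied when needed.

## 3 Learning from Failure

Fix a positive integer $S$. We first describe evidence that space $S$ forces a long computation.

**Definition 3** A $t$-*episode* is a sequence of at most $t$ steps obeying the displayed rules of Definition 1, with $|M_i|\le S$ for all $i\ge0$. Its initial memory $M_0$ and its last node are arbitrary. For an episode $I$, let $V(I)$ be the set of nodes it computes and let $Z(I)=M_0$.

**Definition 4** A probability distribution $\nu$ on nodes is $t$-*scattered* if $\nu(V(I))\le1/2$ for every $t$-episode $I$.

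Episodes always refer to the whole circuit $G$. The uniform distribution on any two nodes is $1$-scattered. If some distribution is $T$-scattered, then $G$ has no $(T,S)$-schedule.

To pass from small $t$ to larger $t$, we give each node $x$ of a set $U$ a positive rational weight $y_x$. We write $y(A)$ for the total weight of a set $A$. The *length* of a path is the weight of its nodes other than the first. The *distance* $d(u,x)$ is the least length of a path from $u$ to $x$ in $G[U]$, and is infinite if there is no such path.

The operation in Figure 1 applies when every node in the support of $\nu$ is within distance $1$ of $u$.

```
SPREAD(u, ν, β)
 01. for each x in the support of ν, choose a shortest path P(x) from u to x
 02. for each node z do
 03.     p(z) ← probability, for x drawn from ν, that z ≠ u and z lies on P(x)
 04.     y(z) ← y(z) · (1 + β p(z))
```
Figure 1: Raising weights along short paths.

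**Theorem 1** *Let all weights on $U$ start at $1/n$, and let $0<\beta\le1$. Suppose that* SPREAD$(u_r,\nu_r,\beta)$ *is applied for $r=1,\dots,R$. Then the total weight is at most $1+\beta R$. Moreover, for all positive integers $m,t$ and every $mt$-episode $I$, there are at most*
$$\frac{2mS\log(2n)}{\beta}$$
*indices $r$ for which $\nu_r$ is $t$-scattered and $u_r\in V(I)$.*

A node that carries many paths soon becomes too heavy to carry more. A small memory can therefore block few of the paths, and so can shield few of the nodes $u_r$ from the work that lies below them.

## 4 Deciding What to Remember

We next divide a circuit into regions, each lying within distance $1$ of some node. A failure in any of these regions can then be passed to SPREAD.

One could try to store a set of nodes that separates all pairs at distance greater than $1$. This is a directed multicut problem, in which a cut can be polynomially larger than the total weight [8]. We ask for less: a boundary value may be recomputed, provided that such recomputations nest only a few times.

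**Definition 5** A *cover* of a weighted set $U$ consists of a set $Y\subseteq U$ of *stored nodes* and, for each $x\in U$,

- a region $B(x)\subseteq U$ with root $x$;
- a node $\mathsf{center}(x)\in U$ from which every node of $B(x)$ is within distance $1$;
- an integer $\mathsf{gen}(x)\ge0$, the *generation* of $x$.

We require that every node of $\mathsf{fringe}(x)=\partial_UB(x)\setminus Y$ have a smaller generation than $x$.

The regions of a cover may overlap.

**Theorem 2** *Let $F\ge\max(1,y(U))$ and let $c\ge1$ be an integer. In time polynomial in the input size and $c$, one can find a cover of $U$ with generations at most $c$, fringes of size at most $8cF$, and*
$$|Y|=O\big(c^2F^{1/c}\,y(U)\big).$$

If we already possess a schedule, even a mediocre one, we can dispense with fringes.

**Theorem 3** *Given a $(T_1,S_1)$-schedule for $G$, one can find in polynomial time a cover of $U$ in which all generations are $0$, all fringes are empty, and*
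$$|Y|\le S_1\,(\lceil\log T_1\rceil+1)^2\,y(U).$$

## 5 Any-Space Scheduling

Algorithm PLAN appears in Figure 2. It has an integer parameter $m\ge2$, and makes up to
$$R=\lceil4mS\log(2n)\rceil$$
attempts at each level of recursion. An attempt finds a cover and assembles a schedule from schedules for its regions. If a region fails, the attempt is abandoned and the weights are updated. The routine COVER may come from either Theorem 2 or Theorem 3.

```
PLAN(U, j)
 01. if j = 0, then
 02.     if |U| = 1, return the one-step schedule
 03.     else return the uniform distribution on two nodes of U
 04. give every node of U weight 1/n          // private to this call
 05. for r ← 1 to R do
 06.     (Y, B, center, gen) ← COVER(U, y)
 07.     σ ← empty sequence of steps
 08.     for each x in Y ∪ {root of U}, children first, do EMIT(x) and hold x
 09.     if line 08 was completed, return σ
 10.     (x, ν) ← the pair reported by EMIT
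 11.     u_r ← center(x);  SPREAD(u_r, ν, 1)
 12. return the uniform distribution on the list u_1, ..., u_R

EMIT(x)
 01. for each z in fringe(x) do EMIT(z) and hold z
 02. result ← PLAN(B(x), j − 1)
 03. if result is a distribution ν, abandon line 08 of PLAN and report (x, ν)
 04. append result to σ, and release the values held on line 01
```
Figure 2: Pseudocode for the planner.

**Theorem 4 (Soundness)** *Suppose that, whenever the total weight is at most $R+1$,* COVER *returns at most $P$ stored nodes, generations at most $c$, and fringes of size at most $f$. Let $K=(P+1)(f+1)^c$. For every region $U$,* PLAN$(U,j)$ *returns either*

- *a schedule for $U$ with time at most $K^j$ and space at most $1+j(P+cf)$, or*
- *an $m^j$-scattered distribution supported in $U$.*

*Each invocation makes at most $RK$ direct recursive calls to* PLAN.

If $G$ has a $(T,S)$-schedule and $m^j\ge T$, the second outcome is impossible. Choosing the parameters gives our first main result.

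**Theorem 5** *Fix a rational $0<\epsilon\le1$. For each row below there is a deterministic algorithm which, given a circuit $G$ and positive integers $T$ and $S$, either correctly reports that $G$ has no $(T,S)$-schedule, or outputs a schedule with the stated bounds.*

| | Space of schedule | Time of schedule | Time of planner |
|---|---|---|---|
| (a) | $O_\epsilon(S^{1+\epsilon}\log^3T)$ | $T^{O(1/\epsilon^2)}$ | $T^{O(1/\epsilon^2)}$ |
| (b) | $(S\log 2T)^{O(1/\epsilon)}$ | $T^{1+\epsilon}$ | $T^{O(1)}$ |
| (c) | $O(S\log^3n\,\log T)$ | $T^{O(\log^2n)}$ | $T^{O(\log^2n)}$ |

Row (b) runs the planner twice. The first run supplies the schedule needed by Theorem 3, and the second uses the resulting covers.

The value of $T$ need not be known. If space $S$ is feasible, trying $T=n,2n,4n,\dots$ succeeds before $T$ exceeds twice the optimal time for that space.

## 6 Scheduling in Minimal Space

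A schedule of minimum space may be very long, and then PLAN is too slow. We now give a planner whose running time depends only on the size of the circuit. Instead of finding a new scattered distribution for each subproblem, it gives every node a label, so that any large set of highly labeled nodes supports one.

Algorithm LABEL, in Figure 3, takes an integer $\theta\ge\theta_0$, where $\theta_0=4S\lceil\log(2n)\rceil$. It visits each node once.

```
LABEL(U, θ)
 01. give every node of U weight 1/n
 02. for each u in U, children first, do
 03.     A ← nodes other than u within distance 1 of u
 04.     if |A| < 2θ, then label(u) ← 0
 05.     else W ← 2θ nodes of A with the largest labels
 06.          label(u) ← 1 + the smallest label in W
 07.          SPREAD(u, uniform distribution on W, θ0/θ)
```
Figure 3: Pseudocode for labeling a circuit.

Theorem 1 implies that a $2^j$-episode computes at most $\theta$ nodes of label at least $j$. If space $S$ is feasible, the labels are therefore $O(S\log n)$. The final weights then let us break the circuit into small regions whose dependencies nest only a limited number of times.

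**Theorem 6** *There is a polynomial-time algorithm which, given $S\le n$, a set of nodes $U$ and an integer $\theta\ge\theta_0$, either correctly reports that the pebbling number of $G$ exceeds $S$, or outputs a set $Y\subseteq U$ with*
$$|Y|=O\Big(\Big(1+\frac{|U|\,S\log n}{\theta}\Big)\log^2n\Big)$$
*and, for each $x\in U$, a rank and a region $B(x)\subseteq U$ with root $x$, such that:*

1. *every $B(x)$ has at most $2\theta$ nodes;*
2. *there are $O(S\log^2n)$ distinct ranks;*
3. *every node of $\partial_UB(x)\setminus Y$ has smaller rank than $x$.*

We store $Y$ and recompute the other boundary values on demand. At most one region of each rank is active at a time. Taking $\theta$ near $\sqrt n$ roughly balances the two uses of memory. Applying the construction again inside each region gives our second main result.

**Theorem 7** *There is an absolute constant $C$ with the following property. Given an integer $k\ge2$ and a circuit with $n$ nodes and pebbling number $S^*$, one can compute in time $n^{O(k)}$ a description of a schedule, together with an upper bound on its space that is at most*
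$$\lceil n^{1/k}\rceil\,\big(C\,S^*\log^3n\big)^{k-1}.$$
*In particular, the pebbling number can be approximated within a factor $O(\sqrt n\log^3n)$ in polynomial time.*

The description is a recursive program that generates the steps, of which there may be exponentially many. Larger values of $k$ help when $S^*$ is small. For example, if the pebbling number is $n^{o(1)}$, then for each fixed $\epsilon>0$ we achieve space $O(n^\epsilon)$ with a polynomial-time planner.

## 7 Relation to Conditioning, Checkpointing and Pebbling

### 7.1 Tradeoffs for particular structures

Recursive conditioning [9] bounds time and space through the width of a dtree. Allen and Darwiche [1] optimize its caches by search. Deeds, Merkl, Pichler and Suciu [11] compare several families of plans for sum–product queries. These works choose a factorization or optimize within a family of plans. Theorem 5 fixes the circuit and competes with all its schedules, at a polynomial loss. It does not compute the optimal cache factor exactly.

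Nested checkpointing is classical for sequential computations [5, 16]. Kumar et al. [18] give rematerialization schedules whose cost is bounded through treewidth. Checkmate [13] treats general graphs by integer programming and by rounding a linear relaxation. Its formulation fixes an order of first computation and has $n$ stages, each computing a node at most once. Such schedules have at most $n^2$ steps, whereas limited space can force a running time of any polynomial degree [12]. Our competing schedules have no such restriction.

### 7.2 Approximating the pebble game

Minimizing space without recomputation is NP-complete [23] and has a polylogarithmic approximation [22]. With recomputation it is PSPACE-complete [15]. It remains PSPACE-hard within any additive constant [7], and within an additive $n^{1/3-\epsilon}$ [12]. Demaine and Liu [12] point out the gap between this hardness and the factor $O(n/\log n)$ that follows from [17]. Later universal bounds on space [6] likewise depend on the size and shape of the graph, rather than on its optimum. Theorem 7 improves the approximation factor polynomially.

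### 7.3 Sources of the techniques

Cutting a schedule into intervals, and counting the paths that its memory can block, is the standard method for pebbling lower bounds [24, 20]. Exponential weights that keep congestion low come from online routing and multicommodity flow [3, 14]. Cutting at a well-chosen distance is the region-growing method [19]. The growth test in Theorem 2 follows the idea of sparse covers [4], applied here to generations and radii together. Storing a set that reduces depth, and recomputing the rest, is used by Alwen and Blocki [2], building on Valiant [25].

Our contribution is to make the interval argument constructive: whenever it cannot be pushed further, its weights yield a schedule.

## 8 Conclusion

For explicitly given circuits of fan-in two with unit costs, every point of the time–space tradeoff can be matched efficiently up to a polynomial and logarithmic factors. The exponent of either resource can be brought arbitrarily close to one. The same weights approximate the pebbling number within $O(\sqrt n\log^3n)$.

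We have not shown that both exponents can approach one at the same time. Nor do we know whether space polynomial in the pebbling number and $\log n$ can be achieved by a planner running in time polynomial in $n$.

## A Proofs

**Lemma 1** *Let $I$ be an episode. A path that starts in $V(I)$ and ends outside $V(I)$ contains a node of $Z(I)$ other than its first node.*

The first node of the path outside $V(I)$ is a child of a computed node. It is therefore in memory at some point of $I$. Since $I$ does not compute it, it belongs to the initial memory. □

**Lemma 2** *Let $A\subseteq U$, and let $D_r$ be the set of nodes within distance $r$ of some node of $A$. If $x\in\partial_UD_r$, then $d(A,x)-y_x\le r<d(A,x)$. Hence, for $r\ge0$ uniform in an interval of length $\delta$, the probability that $x\in\partial_UD_r$ is at most $y_x/\delta$.*

The node $x$ lies outside $D_r$, so $r<d(A,x)$. It has a parent in $D_r$, so $d(A,x)\le r+y_x$. □

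### Proof of Theorem 1

Let $p_r$ be the function $p$ in the $r$th operation. The total weight increases by $\beta\sum_zy_zp_r(z)$. This is $\beta$ times the expected length of the chosen path, and so is at most $\beta$. The initial total is at most $1$, which proves the first claim.

A weight changes only if it contributes to a path of length at most $1$. It is then at most $1$, and it at most doubles. Thus every weight stays at most $2$. Since $1+q\ge2^q$ for $0\le q\le1$, every node $z$ satisfies
$$\sum_rp_r(z)\le\frac{\log(2n)}{\beta}.\tag{1}$$

Cut $I$ into at most $m$ consecutive $t$-episodes. Let $X$ be the union of their initial memories, so that $|X|\le mS$. Suppose that $\nu_r$ is $t$-scattered and $u_r\in V(I)$. Then $u_r\in V(I')$ for one of these episodes $I'$. With probability at least $1/2$, the path chosen in operation $r$ ends outside $V(I')$. Lemma 1 gives
$$\sum_{z\in X}p_r(z)\ge\tfrac12.$$
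Summing over all such $r$ and applying (1) proves the second claim. □

### Proof of Theorem 2

Put $\delta=1/(2c+2)$ and $\rho_g=2\delta(c-g)$ for $-1\le g\le c$. Thus $\rho_{-1}=1$ and $\rho_c=0$. Initially $Y$ contains the nodes of weight greater than $\delta$, of which there are at most $y(U)/\delta$. Every node starts with the temporary generation $c+1$.

While some node $a$ has generation $c+1$, perform the following three steps.

*Choose a generation.* For $0\le g\le c$, let
$$w_g=y\big(\{x\in U:\ \mathsf{gen}(x)\ge g,\ d(a,x)\le\rho_{g-1}\}\big).$$
We have $F\ge w_0\ge\dots\ge w_c$. If $w_c<\delta/2$, choose $g=c$. Otherwise $w_0/w_c\le4(c+1)F\le8^cF$. In this case choose $g<c$ minimizing $w_g/w_{g+1}$, so that
$$w_g\le8F^{1/c}w_{g+1}.\tag{2}$$

*Choose a radius.* Let $r$ be uniform in $[\rho_g,\rho_g+\delta)$, and let $D=\{x\in U:d(a,x)\le r\}$. Note that $r<1$. Let $N$ be the set of nodes in $\partial_UD\setminus Y$ of generation at least $g$.

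Nodes outside $Y$ have weight at most $\delta$. By Lemma 2, every node of $N$ is therefore within distance $r+\delta\le\rho_{g-1}$ of $a$. The same lemma gives
$$\mathbb E|N|\le w_g/\delta,\qquad \mathbb E|\partial_UD|\le F/\delta.$$
Each size exceeds twice its bound with probability less than $1/2$. Hence some $r$ satisfies both
$$|N|\le2w_g/\delta,\qquad|\partial_UD|\le2F/\delta\le8cF.$$
There are at most $|U|$ different sets $D$, so we find one by enumeration.

*Update.* Add $N$ to $Y$. For every $x\in D$ of generation greater than $g$, set $\mathsf{gen}(x)=g$ and $\mathsf{center}(x)=a$, and let $B(x)$ be the set of nodes reachable from $x$ in $G[D]$.

The node $a$ is among those updated, so there are at most $|U|$ iterations.

When $B(x)$ is assigned, we have $\partial_UB(x)\subseteq\partial_UD$. Every node of this boundary lies in $Y$ or has generation less than $g$. Later iterations only enlarge $Y$ and lower generations, and they reassign $B(x)$ whenever they lower $\mathsf{gen}(x)$. The result is therefore a cover, with the claimed generations and fringes.

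It remains to bound $|Y|$. An iteration with $g=c$ has $|N|<1$ and adds nothing. For the others, consider
$$\Phi=\sum_{x\in U}y_x\,\mathsf{gen}(x).$$
This starts at $(c+1)y(U)$, never increases, and stays nonnegative. Every node counted in $w_{g+1}$ lies in $D$ and has its generation lowered. Thus $\Phi$ falls by at least $w_{g+1}$. By (2), the iteration adds at most $16F^{1/c}w_{g+1}/\delta$ nodes. Altogether,
$$|Y|\le\big(2(c+1)+32(c+1)^2F^{1/c}\big)\,y(U).\qquad\square$$

### Proof of Theorem 3

Let $h=\lceil\log T_1\rceil$. For $0\le j\le h$, divide the given schedule into consecutive *blocks of level* $j$, each having $2^j$ steps except possibly the last. Lemma 1 applies to these blocks, since its proof does not use the bound on space.

Start with $Y=\emptyset$. Call a block $I$ *closed* if $Z(I)\cap U\subseteq Y$. For $x\in U$, let $\tau(x)$ be the least level of a closed block that computes $x$. This is defined because the whole schedule is a closed block of level $h$.

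Call a path in $G[U]$ *free* if all its nodes after the first lie outside $Y$. By Lemma 1, a closed block that computes one node of a free path computes all later ones. Hence $\tau$ is nonincreasing along a free path.

Suppose that some free path has length greater than $1$. Its nodes after the first form at most $h+1$ runs on which $\tau$ is constant. Choose a run of weight greater than $1/(h+1)$, and let $j$ be its value of $\tau$. A closed block $I$ of level $j$ computes the first node of the run, and therefore the whole run.

- If $j=0$, the run is a single node. Add it to $Y$.
- If $j>0$, then $I$ consists of two blocks of level $j-1$. Otherwise $I$ would itself be a closed block of level $j-1$. The first of the two is already closed. Close the second by adding at most $S_1$ nodes to $Y$. This lowers $\tau$ on the whole run.

In both cases the quantity $\sum_{x\in U\setminus Y}y_x(\tau(x)+1)$ falls by more than $1/(h+1)$. It starts at no more than $(h+1)y(U)$. We therefore stop after at most $(h+1)^2y(U)$ iterations, each adding at most $S_1$ nodes. Every iteration enlarges $Y$, and a longest free path can be found by dynamic programming. The procedure thus takes polynomial time.

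Finally, let $B(x)$ be the set of nodes reachable from $x$ by free paths, with $\mathsf{center}(x)=x$ and $\mathsf{gen}(x)=0$. All these nodes are within distance $1$ of $x$, and $\partial_UB(x)\subseteq Y$. □

### Proof of Theorem 4

We use induction on $j$. The case $j=0$ holds because a $1$-episode computes at most one node. Let $j\ge1$.

A distribution reported by EMIT$(x)$ is supported in $B(x)$, and so lies within distance $1$ of $\mathsf{center}(x)$. Thus SPREAD is applicable. By Theorem 1, the total weight never exceeds $R+1$, and every cover has the assumed parameters.

Generations decrease along nested calls to EMIT. A call EMIT$(x)$ therefore invokes PLAN at level $j-1$ at most $1+f+\dots+f^c\le(f+1)^c$ times. An attempt makes at most $K$ such invocations.

Suppose that an attempt is completed. Whenever EMIT$(x)$ is called, all nodes of $Y$ that are proper descendants of $x$ in $G[U]$ are being held. On line 08 this follows from the order of the loop. It passes to nested calls because fringe nodes are descendants of $x$.

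Each node of $\partial_UB(x)$ is a proper descendant of $x$, and lies either in $Y$ or in $\mathsf{fringe}(x)$. Its value is thus available throughout the schedule for $B(x)$. The root of $U$ is processed last, so $\sigma$ is a schedule for $U$.

The time of $\sigma$ is at most $K\cdot K^{j-1}$. Its memory consists of at most $P$ stored nodes, at most $c$ nonempty fringes, and the memory of one schedule from level $j-1$. This gives the bound on space.

Suppose instead that all $R$ attempts fail. By induction, every reported distribution is $m^{j-1}$-scattered. By Theorem 1, an $m^j$-episode computes $u_r$ for at most $2mS\log(2n)\le R/2$ indices $r$. The returned distribution is therefore $m^j$-scattered, and it is supported in $U$. □

### Proof of Theorem 5

If $T<n$, there is no $(T,S)$-schedule. Otherwise, if $S\ge n$, the trivial schedule suffices. We may thus assume $S\le n\le T$.

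Put $\ell=\log(2T)$ and $Q=S\ell$, so that $2\le Q\le T^2$. For any $m\ge2$, the number $F=R+1$ is at most $5mQ$.

In each part we run PLAN on the whole circuit at a level $L$ with $m^L\ge T$. If it returns a distribution, we correctly report that no $(T,S)$-schedule exists.

Each weight is $1/n$ times at most $R$ rational factors of $O(\log R)$ bits. By Theorems 2–4, the planner's time is polynomial in $n$, in $(RK)^L$, and in the size of any schedule supplied to COVER.

**(a)** Let $c=\lceil3/\epsilon\rceil$. If $Q<c$, then $n<2^c$, and the trivial schedule has space $O_\epsilon(1)$. Otherwise take
$$m=\lceil Q^{1/c}\rceil,\qquad L=\lceil\log T/\log m\rceil,$$
and use Theorem 2. Then $F\le10Q^{1+1/c}$, and
$$P+cf=O(c^2F^{1+1/c})=O(c^2Q^{1+3/c})=O(c^2Q^{1+\epsilon}).$$
Since $L\le\ell$, the space is $O(c^2S^{1+\epsilon}\ell^3)$.

As $c\le Q$, we have $\log(RK)=O(c\log Q)$. Also $L\le1+c\log T/\log Q$. Hence $L\log(RK)=O(c^2\log T)$, which gives both bounds on time.

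**(b)** First apply (a) with $\epsilon=1$. Unless it reports that no $(T,S)$-schedule exists, we obtain a $(T_1,S_1)$-schedule with $T_1=T^{O(1)}$ and $S_1=O(S^2\ell^3)$.

Use this schedule in Theorem 3, and put
$$E=6QS_1(\lceil\log T_1\rceil+1)^2=O(S^3\ell^6).$$
For every $m\ge2$, both $R$ and $K=P+1$ are at most $mE$. Let
$$L=\left\lfloor\frac{\epsilon\log T}{\log(2E)}\right\rfloor.$$
If $L=0$, then $n\le T<(2E)^{1/\epsilon}$, and the trivial schedule suffices.

Otherwise take $m=\lceil T^{1/L}\rceil$. Since $L\ge\epsilon\log T/(2\log(2E))$, we have $m\le2T^{1/L}\le2(2E)^{2/\epsilon}$. The time of the schedule is at most
$$(mE)^L\le(2E)^L\,T\le T^{1+\epsilon}.$$
Its space is at most $1+LmE=Q^{O(1/\epsilon)}$. Finally, $(RK)^L\le T^4$.

**(c)** Take $m=2$, $L=\lceil\log T\rceil$ and $c=\lceil\log F\rceil$, and use Theorem 2. Now $F=O(S\log n)$, $c=O(\log n)$ and $F^{1/c}\le2$. Thus $P+cf=O(S\log^3n)$ and $\log(RK)=O(\log^2n)$. Theorem 4 gives the stated bounds. □

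### Proof of Theorem 6

Run LABEL$(U,\theta)$ and put $h=\lceil S\log(n+1)\rceil$. We need two lemmas.

**Lemma 3** *If the pebbling number is at most $S$, then every label is at most $h$.*

We show by induction on $j$ that a $2^j$-episode computes at most $\theta$ nodes of label at least $j$. This is clear for $j=0$.

Let $j\ge1$. If $u$ has label at least $j$, then the $2\theta$ nodes of its set $W$ have labels at least $j-1$. By induction, the uniform distribution on $W$ is $2^{j-1}$-scattered. Apply Theorem 1 with $m=2$ and $\beta=\theta_0/\theta$. A $2^j$-episode computes at most $4S\log(2n)/\beta\le\theta$ such nodes $u$.

A shortest schedule with space at most $S$ never repeats a memory set. There are at most $(n+1)^S\le2^h$ such sets, so this schedule is a $2^h$-episode. It computes every node, and hence at most $\theta$ nodes have label at least $h$. A label greater than $h$ would require $2\theta$ of them. □

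If a label exceeds $h$, we report that the pebbling number exceeds $S$. Assume from now on that none does. All distances below use the final weights, whose total is at most
$$F=1+|U|\,\theta_0/\theta\le n+1.$$

When $u$ was labeled, fewer than $2\theta$ other nodes within distance $1$ of it had label at least $\mathsf{label}(u)$. All its descendants were already labeled, and weights never decrease. Therefore
$$\big|\{x:\ d(u,x)\le1,\ \mathsf{label}(x)\ge\mathsf{label}(u)\}\big|\le2\theta.\tag{3}$$

Let $\phi(x)$ be the least $j\ge0$ such that at most $2\theta$ nodes within distance $1/2$ of $x$ have label at least $j$. By (3) and the triangle inequality,
$$d(u,x)\le\tfrac12\quad\Longrightarrow\quad\phi(x)\le\mathsf{label}(u).\tag{4}$$

**Lemma 4** *In polynomial time one can find a set $Y_0\subseteq U$ of size $O(F\log n)$ and a function $\mathsf{band}:U\setminus Y_0\to\{0,\dots,h\}$ that is nonincreasing along the edges of $G[U\setminus Y_0]$ and satisfies*
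$$\phi(x)\le\mathsf{band}(x)\le\mathsf{label}(x).$$

We recursively process a set $A$ together with an integer interval $[i,k]$. We maintain that $\phi(x)\le k$ and $\mathsf{label}(x)\ge i$ for all $x\in A$. By (4) with $u=x$, this holds initially for $A=U$ and $[0,h]$.

If $i=k$, give all nodes of $A$ band $i$. Otherwise let $j=\lfloor(i+k)/2\rfloor$, and let $A_0$ be the set of nodes in $A$ with label at most $j$. Let $A^-$ be the set of nodes within distance $r$ of $A_0$ in $G[A]$. By Lemma 2, we can choose $r\in[0,1/2)$ so that $|\partial_AA^-|\le2y(A)$. Add this boundary to $Y_0$, and let $A^+=A\setminus(A^-\cup\partial_AA^-)$.

By (4), the nodes of $A^-$ have $\phi\le j$. The nodes of $A^+$ have labels at least $j+1$. We may therefore recurse on $A^-$ with $[i,j]$, and on $A^+$ with $[j+1,k]$. No edge leads from $A^-$ to $A^+$, so bands are nonincreasing along edges.

The sets processed at each depth are disjoint, and contribute at most $2F$ nodes to $Y_0$. There are $O(\log(h+1))=O(\log n)$ depths. □

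Let $A_j$ be the set of nodes in band $j$. Double all weights, and apply Theorem 2 to each $A_j$ with the bound $2F$ and with $c=\lceil\log(2F)\rceil$. Let $Y$ be the union of $Y_0$ and the stored nodes of these covers. Since the bands are disjoint, $|Y|=O(F\log^2n)$, as required.

For $x\in A_j$, take $B(x)$ from the cover of $A_j$. Under the undoubled weights, its nodes are within distance $1/2$ of a center $a\in A_j$. They all have labels at least $j$, and $j\ge\phi(a)$. Hence $|B(x)|\le2\theta$.

Give $x$ the rank $(\mathsf{band}(x),\mathsf{gen}(x))$, ordered lexicographically. A node of $\partial_UB(x)\setminus Y$ lies either in a lower band, or in the same band with a lower generation. In both cases it has smaller rank.

For $x\in Y_0$, let $B(x)=\{x\}$ and give $x$ one additional rank, above all the others. The number of ranks is at most $(h+1)(c+1)+1=O(S\log^2n)$.

LABEL changes each weight at most $n$ times, by rational factors of $O(\log\theta)$ bits. The whole construction therefore takes polynomial time. □

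### Proof of Theorem 7

Fix a trial value $S\le n$. Put $q=\lceil n^{1/k}\rceil$ and $\Lambda=CS\log^3n$, where $C$ is a sufficiently large constant. We show by induction on $i\le k$ that, for any region $U$ with at most $q^i$ nodes, we can either report $S^*>S$ or describe a schedule for $U$ with space at most $q\Lambda^{i-1}$.

For $i=1$, use the trivial schedule. For $i\ge2$, let $\theta=\lfloor q^{i-1}/2\rfloor$. If $\theta<\theta_0$, then $|U|\le2q\theta_0\le q\Lambda$, and the trivial schedule again suffices.

Otherwise apply Theorem 6. Since $|U|/\theta\le3q$, it either reports $S^*>S$ or gives $|Y|=O(qS\log^3n)$. Each region $B(x)$ has at most $q^{i-1}$ nodes. Apply the induction hypothesis to each of them, passing on any report that $S^*>S$.

The schedule for $U$ evaluates the nodes of $Y$ and the root of $U$, children first, and holds their values. To evaluate a node $x$, it runs the schedule for $B(x)$. A step of that schedule may need up to two operands from $\partial_UB(x)$.

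- An operand in $Y$ is a proper descendant of the node being evaluated by the outer loop, so it is already held.
- Any other operand has smaller rank than $x$. We suspend the schedule for $B(x)$, evaluate the operand recursively, and discard it after the step.

Nested evaluations have decreasing ranks, and each holds at most $q\Lambda^{i-2}+2$ values. The total space is therefore
$$O(qS\log^3n)+O(S\log^2n)\,(q\Lambda^{i-2}+2)\le q\Lambda^{i-1}.$$
This completes the induction.

Taking $i=k$ handles the whole circuit. The construction has depth at most $k$, and each invocation makes at most $n$ recursive calls. Its running time, and the size of the description, are $n^{O(k)}$.

Try $S=1,2,\dots$ and stop at the first value for which a schedule is returned. The trial $S=S^*$ cannot fail, so this value is at most $S^*$. Output the schedule and the bound $q\Lambda^{k-1}$. For $k=2$, this bound lies between $S^*$ and $O(S^*\sqrt n\log^3n)$. □
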